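\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcS}{\mathcal{S}}

\begin{document}
\title{On Control Devices in Water Distribution Networks: A Dichotomy for Uniqueness and Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
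A water distribution system (WDS) made of pipes and pumps has at most one steady state. Actual systems also host regulators and other devices. This work determines all collections of devices that preserve uniqueness. A device is any continuous map from terminal pressures to terminal flows. We consider networks in which every junction reaches a reservoir through pipes and pumps without check valves. A collection of devices yields at most one water flow (WF) solution in every such network if and only if its members are monotone with respect to one and the same $\ell_p$ norm. For devices that conserve water, only two cases remain: either all devices are incrementally passive, or all are cooperative. Pressure-reducing and pressure-sustaining valves of finite gain are cooperative. Pairing them with any non-cooperative water-conserving device, or using any valve that responds to a remote pressure, creates multiple solutions in some network. The same line divides computation. In the two good cases, the WF solution can be approximated in polynomial time under Lipschitz, boundedness, and computability conditions on the devices. For every collection that loses uniqueness, it is NP-hard to tell whether some WF solution meets given pressure limits.
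\end{abstract}

\section{Introduction}\label{sec:intro}
Planning, monitoring, and operating a water distribution system all rest on the \emph{water flow (WF) problem}: given the demands and the reservoir pressures, find the remaining pressures and the flows. A computed solution is a prediction only if no other solution exists. Since simulators let users connect components freely, the useful guarantees are those that hold for every network built from a given list of components.

For pipes and pumps, such a guarantee is available. It goes back to the theory of monotone networks~\cite{Duffin}, \cite{Minty}, and to the convex energy formulation of~\cite{Collins}. Singh and Kekatos~\cite{SK} establish uniqueness for quadratic pump curves and multiple fixed-pressure nodes, and they devise solvers that need no initialization. Check and flow control valves can be added within convex programming~\cite{DSD}. Pressure regulators do not fit that framework, because they react to a pressure level rather than to a pressure difference. They are handled through status heuristics or Nash equilibrium models~\cite{DCD}, and they remain a recognized source of difficulty~\cite{DSG}. An order-based uniqueness argument, which needs no energy function, is known from the study of nonlinear networks~\cite{BK}, \cite{Rheinboldt}.

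All these results are sufficient conditions. They do not say whether other families of components enjoy uniqueness for other reasons, or whether two safe families may be mixed. Nor do they say whether uniqueness brings an efficient solver with it.

This work answers these questions for devices described by continuous maps. After the model of Section~\ref{sec:model}, which calls a catalog of devices \emph{well-posed} if it gives uniqueness in all networks anchored to reservoirs, we prove the following.
\renewcommand{\labelenumi}{\emph{\roman{enumi})}}
\begin{enumerate}
\item A catalog is well-posed if and only if all its devices are $p$-monotone for a common $p\in[1,\infty]$ (Theorem~\ref{th:main}). Each value of $p$ is needed.
\item Among devices that conserve water, there are exactly two maximal well-posed catalogs, the passive and the cooperative devices (Theorem~\ref{th:two}). The energy argument and the order argument thus account for all such uniqueness results.
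\item In both classes, every anchored network has exactly one solution. Under the regularity conditions of Definition~\ref{def:regular}, it can be approximated in polynomial time, with pumps and regulators on arbitrarily overlapping cycles (Theorem~\ref{th:solver}).
\item For every catalog that is not well-posed, checking pressure limits is NP-hard (Theorem~\ref{th:hard}).
\end{enumerate}
The main contribution is the necessity in \emph{i)} and \emph{ii)}, along with \emph{iv)}. Sufficiency follows classical lines, and \emph{iii)} is a reduction to a recent fixed-point algorithm~\cite{Lp}. Section~\ref{subsec:prior} compares these results with earlier ones.

As for notation, vectors and matrices are set in boldface and sets in calligraphic type. The all-one vector is $\bone$ and the $n$-th unit vector is $\be_n$. We write $[t]_+:=\max\{t,0\}$ and take $\sign(0)=0$.

\section{Network and Device Modeling}\label{sec:model}
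A WDS has $N$ nodes with pressures $h_n$. Each node is either a \emph{reservoir}, whose pressure is given, or a \emph{junction}, whose injection $d_n$ is given. Consumers have $d_n<0$. Nodes are connected by links and devices, jointly called \emph{elements}.

A \emph{two-way link} from $m$ to $n$ carries the flow
\begin{equation}\label{eq:link}
f=f^\circ+\sign(y+g)\sqrt{|y+g|/c},\qquad y:=h_m-h_n,
\end{equation}
where $c>0$. A \emph{pipe} has $f^\circ=g=0$, which is the Darcy--Weisbach law. Completing the square shows that \eqref{eq:link} also extends the decreasing branch of the quadratic pump curve in~\cite{SK}. A link with a \emph{check valve} carries $[f]_+$ instead of $f$.

A \emph{device} with $k$ terminals is a continuous map $F:\mathbb{R}^k\to\mathbb{R}^k$. Each terminal is attached to a node. When the terminal pressures are $\bx$, the device draws water at rate $F_i(\bx)$ through terminal $i$. The device is \emph{conservative} if $\bone^\top F\equiv0$. A two-terminal element carrying flow $f$ has $F=(f,-f)$.

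Let $\varphi(y)$ be the flow through a fully open valve. It is continuous, nondecreasing, and positive exactly for $y>0$, and it vanishes otherwise. A pressure-reducing valve (PRV), a pressure-sustaining valve (PSV), and a flow control valve from $m$ to $n$ carry, respectively,
\begin{subequations}\label{eq:valves}
\begin{align}
f&=\min\{\varphi(h_m-h_n),\,K[H-h_n]_+\},\label{eq:prv}\\
f&=\min\{\varphi(h_m-h_n),\,K[h_m-H]_+\},\label{eq:psv}\\
f&=\min\{\varphi(h_m-h_n),\,\bar f\}.
\end{align}
\end{subequations}
Here $H$ and $\bar f$ are set points, and the gain $K>0$ may be arbitrarily large. Section~\ref{subsec:ideal} treats $K=\infty$. A leak or pressure-dependent demand is an \emph{outlet}, that is, a flow $\varphi(h_m-h_n)$ into a reservoir $n$ representing the atmosphere.

An idealized turbine-driven pump has four terminals and obeys
\begin{equation}\label{eq:turbo}
F(\bx)=\psi(\ba^\top\bx)\,\ba,\qquad \ba=[1~~{-1}~~\kappa~~{-\kappa}]^\top,
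\end{equation}
with $\kappa>0$ and $\psi$ continuous and strictly increasing. A \emph{remotely controlled} valve or pump has $F=(f,-f,0)$, where $f(x_1,x_2,x_3)$ is not independent of the sensed pressure $x_3$.

Let $\Phi_n(\bh)$ be the total rate drawn from node $n$ by all elements. The WF equations are
\begin{equation}\label{eq:wf}
\Psi_n(\bh):=\Phi_n(\bh)-d_n=0\quad\text{for every junction } n.
\end{equation}
Pressures determine flows, so a solution is identified with $\bh$. A network is \emph{anchored} if every junction is joined to a reservoir by a path of two-way links. This excludes, for instance, a zone sealed off by closed valves, whose pressure level is arbitrary.

\section{Uniqueness of the Water Flow Solution}\label{sec:unique}
The property to be characterized is stated first.

\begin{definition}
A \emph{catalog} is a set of devices, finite or not. It is \emph{well-posed} if \eqref{eq:wf} has at most one solution for every anchored network made of links and copies of its devices, for all injections and reservoir pressures. Otherwise it is \emph{ill-posed}.
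\end{definition}

Devices are used as they are. We do not assume that they can be resized or retuned.

\subsection{All Well-Posed Catalogs}
For $1\le p<\infty$, let $\theta_p(t):=\sign(t)|t|^{p-1}$, with $\theta_1:=\sign$. It acts entrywise on vectors.

\begin{definition}\label{def:mono}
For $p<\infty$, a device $F$ is \emph{$p$-monotone} if
\begin{equation}\label{eq:mono}
\theta_p(\bv)^\top\big(F(\bx+\bv)-F(\bx)\big)\ge0\quad\text{for all }\bx,\bv.
\end{equation}
It is \emph{$\infty$-monotone} if $v_i\big(F_i(\bx+\bv)-F_i(\bx)\big)\ge0$ for all $\bx,\bv$ and all $i$ with $|v_i|=\|\bv\|_\infty$.
\end{definition}

In operator theory this is accretivity in $\ell_p$. Links are $p$-monotone for every $p$, because their flow is a nondecreasing function of $h_m-h_n$.

\begin{theorem}\label{th:main}
A catalog is well-posed if and only if there is a $p\in[1,\infty]$ for which all its devices are $p$-monotone. If there is no such $p$, two solutions occur in an anchored network that has one reservoir, no links other than pipes, and a consumer at every junction.
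\end{theorem}

The necessity rests on the next lemma, which is proved in the appendix.

\begin{lemma}\label{le:reverse}
Suppose no $p\in[1,\infty]$ is common to the devices of a catalog. Then there are a network of pipes and such devices, without reservoirs, and pressures $\bh^0,\bh^1$ such that
\begin{equation}\label{eq:reverse}
(h^1_n-h^0_n)\big(\Phi_n(\bh^1)-\Phi_n(\bh^0)\big)<0\quad\text{for all } n.
\end{equation}
\end{lemma}

We also use a simple fact. Suppose the pressure difference between two nodes changes from $y^0$ to $y^1$, and $\sign(z)=\sign(y^1-y^0)$. Then $c$ can be chosen so that the flow of a pipe between them changes by exactly $z$. We say that the pipe is \emph{sized} for $z$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Let all devices be $p$-monotone, and let $\bdelta:=\bh-\bh'$ be the difference of two solutions. It vanishes at reservoirs. For $p<\infty$, equations \eqref{eq:wf} give
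\begin{equation}\label{eq:tellegen}
\sum_n\theta_p(\delta_n)\big(\Phi_n(\bh)-\Phi_n(\bh')\big)=0.
\end{equation}
Grouped by elements, this is a sum of nonnegative terms of the form \eqref{eq:mono}, so each term vanishes. The flow of a two-way link $(m,n)$ is strictly increasing, which forces $\theta_p(\delta_m)=\theta_p(\delta_n)$. Anchoring yields $\bdelta=\bzero$.

For $p=\infty$, suppose $\delta_n=\|\bdelta\|_\infty>0$, exchanging the solutions if needed. Every terminal at $n$ draws at least as much under $\bh$ as under $\bh'$. The totals agree, so all these rates are unchanged. Hence $\delta_m=\delta_n$ across every two-way link at $n$. Repeating the argument along a path to a reservoir gives a contradiction.

Conversely, suppose there is no common $p$. Take the network of Lemma~\ref{le:reverse} and add a reservoir $r$. Join each junction $n$ to $r$ by a pipe sized for $\Phi_n(\bh^0)-\Phi_n(\bh^1)$, which \eqref{eq:reverse} permits. The total rate drawn from $n$ is now the same under $\bh^0$ and $\bh^1$. Taking it as $d_n$ makes both vectors solutions. As $h_r\to\infty$, the ratio between the flow of each new pipe and its prescribed change grows without bound in magnitude. Thus $d_n\to-\infty$ for all $n$.
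\end{IEEEproof}

No exponent can be dropped. For $p<\infty$, consider
\[
F(\bx)=(x_1-2x_2)\,[1~~{-2^{p-1}}]^\top .
\]
It is $q$-monotone for a finite $q$ exactly when
\[
(v_1-2v_2)\big(\theta_q(v_1)-2^{p-1}\theta_q(v_2)\big)\ge0\quad\text{for all }\bv.
\]
This holds for $q=p$, and taking $\bv$ near $(2,1)$ rules out any other finite $q$. The vector $\bv=(1,1)$ rules out $q=\infty$. Similarly, $F(\bx)=(x_1-x_2,0)$ is $q$-monotone only for $q=\infty$. For $p>1$ these devices create or discard water.

\subsection{Devices that Conserve Water}
Call a device \emph{passive} if it is $2$-monotone. Call it \emph{cooperative} if $F_i$ is nonincreasing in $x_j$ for all $j\neq i$. Both properties hold for links.

\begin{theorem}\label{th:two}
A catalog of conservative devices is well-posed if and only if all its devices are passive or all its devices are cooperative.
\end{theorem}

Two lemmas prepare the proof. Let $F_\phi$ be the convolution of $F$ with a smooth, compactly supported probability density $\phi$. An \emph{averaged Jacobian} of $F$ is the Jacobian $\bJ$ of some $F_\phi$ at some point.

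\begin{lemma}\label{le:avg}
A device is $p$-monotone (cooperative) if and only if the map $\bv\mapsto\bJ\bv$ is $p$-monotone (cooperative) for each of its averaged Jacobians.
\end{lemma}

\begin{IEEEproof}
Either property is a family of linear inequalities on $F(\bx+\bv)-F(\bx)$ that depend only on the direction of $\bv$. They pass to $F_\phi$ by averaging over $\bx$, and to $\bJ$ by differentiation. Conversely, they pass to $F_\phi$ by integrating along a segment, and to $F$ by shrinking the support of $\phi$.
\end{IEEEproof}

\begin{lemma}\label{le:cut}
Let $F$ be conservative and cooperative. If $x_i\ge x_i'$ for $i\in\mcS$ and $x_i\le x_i'$ for $i\notin\mcS$, then
\[
\sum_{i\in\mcS}F_i(\bx)\ge\sum_{i\in\mcS}F_i(\bx').
\]
\end{lemma}

\begin{IEEEproof}
Move from $\bx'$ to $\bx$ in two steps. Raising the pressures in $\mcS$ cannot increase any $F_i$ outside $\mcS$, so by conservation it cannot decrease the sum. Lowering the other pressures cannot decrease any $F_i$ in $\mcS$.
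\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:two}]
Apply Lemma~\ref{le:cut} to $\{i:v_i>0\}$ and, with the two points exchanged, to $\{i:v_i<0\}$. This shows that conservative cooperative devices are $1$-monotone. Sufficiency now follows from Theorem~\ref{th:main}.

For necessity, let $p$ be the common exponent from Theorem~\ref{th:main}. Every averaged Jacobian $\bJ$ is $p$-monotone and satisfies $\bone^\top\bJ=\bzero^\top$.

Suppose $1<p<\infty$, and test with $\bv=\bone+t\bw$ for small $|t|$:
\[
0\le\theta_p(\bv)^\top\bJ\bv=t(p-1)\,\bw^\top\bJ\bone+O(t^2).
\]
Since $t$ has either sign and $\bw$ is arbitrary, $\bJ\bone=\bzero$. The same expression then equals $t^2(p-1)\bw^\top\bJ\bw+O(t^3)$, so $\bw^\top\bJ\bw\ge0$. By Lemma~\ref{le:avg}, all devices are passive.

If $p=1$, testing with $\be_j-t\sum_{i\ne j}\sign(J_{ij})\be_i$ for $t\downarrow0$ gives $J_{jj}\ge\sum_{i\ne j}|J_{ij}|$. If $p=\infty$, testing with $\be_i-\sum_{j\ne i}\sign(J_{ij})\be_j$ gives $J_{ii}\ge\sum_{j\ne i}|J_{ij}|$. In both cases,
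\[
\sum_{i\ne j}|J_{ij}|\le\sum_iJ_{ii}=-\sum_{i\ne j}J_{ij}.
\]
Hence no off-diagonal entry is positive, and all devices are cooperative.
\end{IEEEproof}

In particular, a catalog of conservative devices is well-posed as soon as each subset of at most two devices is.

\subsection{Consequences for Valves}
\begin{corollary}\label{co:valves}
\begin{enumerate}
\item The valves of \eqref{eq:valves} and all outlets together form a well-posed catalog.
\item A PRV or PSV and a conservative device $F$ form a well-posed catalog if and only if $F$ is cooperative.
\item Every remotely controlled valve or pump is ill-posed by itself, whatever its control law and however small its gain.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The flows in \emph{i)} are nondecreasing in $h_m$ and nonincreasing in $h_n$, so these devices are cooperative. For \emph{ii)}, the identity $\bJ\bone=\bzero$ shows that a conservative passive device is unaffected by a common shift of its pressures. Hence PRVs and PSVs are not passive. For \emph{iii)}, some averaged Jacobian has rows $(\alpha,\beta,\gamma)$, $-(\alpha,\beta,\gamma)$, and $\bzero^\top$ with $\gamma\ne0$. It has a positive off-diagonal entry, and its quadratic form $(v_1-v_2)(\alpha v_1+\beta v_2+\gamma v_3)$ takes negative values.
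\end{IEEEproof}

The turbine-driven pump \eqref{eq:turbo} is passive but not cooperative, and a small example exhibits its conflict with a PRV. Junctions $1$ and $2$ are each joined to a reservoir of pressure $0$ by a pipe with $c=1/9$. A PRV from $1$ to $2$ has $K=3$, $H=5$, and $\varphi(y)=4\sqrt{[y]_+}$. A device \eqref{eq:turbo} with $\kappa=2$ and $\psi(t)=2t$ has its first terminal at junction $1$, its last at junction $2$, and the others at the reservoir. For positive pressures and a regulating valve, \eqref{eq:wf} reads
\begin{align*}
2(h_1-2h_2)+3(5-h_2)+3\sqrt{h_1}&=d_1,\\
-4(h_1-2h_2)-3(5-h_2)+3\sqrt{h_2}&=d_2.
\end{align*}
For $\bd=(52,-65)$, both $(16,1)$ and $(25,4)$ are solutions. Removing either device restores uniqueness.

\section{Water Flow Solver for Well-Posed Catalogs}\label{sec:solver}
In this section all devices are conservative, and $\bh$ collects the junction pressures only. Running time bounds need quantitative assumptions.

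\begin{definition}\label{def:regular}
A device $F$ is \emph{regular} if it is Lipschitz, $F(t\bone)$ is bounded over $t\in\mathbb{R}$, and $F$ can be evaluated at a rational point to $b$ bits in time polynomial in $b$ and the input length.
\end{definition}

The second condition bounds the flows when all terminals share one pressure. The valves \eqref{eq:valves} with rational data are regular if $\varphi$ is, for example, a square-root law made linear near zero flow.

For a network with regular devices, let $U\ge2$ be a given bound on:
\begin{itemize}
\item the numbers of nodes and terminals;
\item the magnitudes of injections and reservoir pressures;
\item the link data $c$, $1/c$, $|f^\circ|$, and $|g|$; and
\item each $\sup_t\|F(t\bone)\|_1$, and each device's Lipschitz constant from $\ell_\infty$ to $\ell_1$.
\end{itemize}

\subsection{Pressure and Error Bounds}
\begin{lemma}\label{le:bounds}
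Consider an anchored network whose devices are all passive or all cooperative.
\begin{enumerate}
\item The solutions of $\Psi(\bh)+\eta\bh=\bzero$, over all $\eta\ge0$, satisfy $\|\bh\|_\infty\le R$ for a finite $R$. For regular devices, $R=U^{O(1)}$ works for all injections with $\|\bd\|_\infty\le2U$.
\item For regular devices and $\bh,\bh'$ in this cube,
\[
\|\bh-\bh'\|_\infty\le U^{O(N)}\|\Psi(\bh)-\Psi(\bh')\|_1.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{i)} In the passive case,
\[
\bh^\top\big(\Psi(\bh)-\Psi(\bzero)\big)\le\|\bh\|_\infty\|\Psi(\bzero)\|_1 .
\]
The left side is a sum of nonnegative terms, one per element. By anchoring, the pressure difference across some two-way link changes by at least $\|\bh\|_\infty/N$ between $\bzero$ and $\bh$. By \eqref{eq:link}, its term grows at least like $\|\bh\|_\infty^{3/2}$, which gives the bound.

In the cooperative case, let $t_0$ be the largest of $0$ and the reservoir pressures. Let $t_1<t_2<\cdots$ be the junction pressures above $t_0$, and put $\mcS:=\{n:h_n\ge t_{i+1}\}$. The total rate drawn from $\mcS$ is at most $\|\bd\|_1$. By Lemma~\ref{le:cut}, each element $F$ draws at least $-\|F(t_i\bone)\|_1$ from $\mcS$. This bounds the outflow along any two-way link leaving $\mcS$. Such a link exists, and its pressure drop is at least $t_{i+1}-t_i$. Thus $t_{i+1}$ is bounded once $t_i$ is. Pressures are bounded from below symmetrically.

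For regular devices, all the constants in both arguments are $U^{O(1)}$.

\emph{ii)} On the cube, every two-way link has slope at least $\sigma=U^{-O(1)}$. Put $\bdelta:=\bh-\bh'$ and $\rho:=\|\Psi(\bh)-\Psi(\bh')\|_1$. In the passive case, the argument above gives
\[
\sigma(\|\bdelta\|_\infty/N)^2\le\rho\|\bdelta\|_\infty .
\]

In the cooperative case, let $t_0:=0$, let $t_1<t_2<\cdots$ be the positive entries of $\bdelta$, and put $\mcS:=\{n:\delta_n\ge t_{i+1}\}$. For a device with terminal pressures $\bx$ and $\bx'$, apply Lemma~\ref{le:cut} to $\bx$ and $\bx'+t_i\bone$. By the Lipschitz bound, the rate it draws from $\mcS$ under $\bh$ exceeds that under $\bh'$ by at least $-Ut_i$. For links this excess is nonnegative. For a two-way link leaving $\mcS$ it is at least $\sigma(t_{i+1}-t_i)$. Therefore
\[
\sigma(t_{i+1}-t_i)\le\rho+U^2t_i .
\]
Iterating bounds the positive entries of $\bdelta$. Exchanging $\bh$ and $\bh'$ bounds the negative ones.
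\end{IEEEproof}

\subsection{A Fixed-Point Solver}
We use the following result of~\cite{Lp}. Fix $1\le p<\infty$, and let $T:[0,1]^n\to[0,1]^n$ be nonexpansive in $\ell_p$ and computable to $b$ bits in polynomial time. Then a point with $\|T(\bx)-\bx\|_1\le\epsilon$ can be found deterministically in time polynomial in $n$ and $\log(1/\epsilon)$. Only $p=1$ and $p=2$ are needed here. The former is also treated in~\cite{L1}, and the latter goes back to~\cite{STW}.

\begin{theorem}\label{th:solver}
Every anchored network over a well-posed catalog of conservative devices has exactly one WF solution. If its devices are regular and its data rational, all pressures can be computed to within $\epsilon$ in time polynomial in the input length, $\log U$, and $\log(1/\epsilon)$.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{th:two}, Lemma~\ref{le:bounds} applies. Project $\bh-\Psi(\bh)$ onto a Euclidean ball centered at $\bzero$ whose interior contains the cube $\|\bh\|_\infty\le R$. By Brouwer's theorem this map has a fixed point. That point satisfies $\Psi(\bh)+\eta\bh=\bzero$ for some $\eta\ge0$, with $\eta=0$ unless it lies on the sphere. Lemma~\ref{le:bounds} excludes the sphere, so a solution $\bh^\star$ exists.

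For the algorithm, fix $\eta\in(0,1)$. Replace the signed square root in \eqref{eq:link} by its linear interpolant on $|y+g|\le\eta^2/U$. Each link flow stays nondecreasing in $y$ and changes by at most $\eta$. Let $\Psi_\eta(\bh)$ be the resulting mismatch plus $\eta\bh$. It is Lipschitz in $\ell_1$ and $\ell_2$ with a constant $L=U^{O(1)}/\eta\ge1$. Define
\[
G(\bh):=\bh-\tau\Psi_\eta(\bh),\qquad\tau:=\eta/L^2 .
\]

In the passive case,
\[
\|G(\bh)-G(\bh')\|_2^2\le(1-2\tau\eta+\tau^2L^2)\|\bh-\bh'\|_2^2,
\]
and the factor equals $1-\tau\eta$.

In the cooperative case we argue as in~\cite{CT}. The map $G$ preserves order because $\tau L\le1$. Let $\bh^+$ and $\bh^-$ be the entrywise maximum and minimum of $\bh$ and $\bh'$. Lemma~\ref{le:cut}, with $\mcS$ the set of all junctions, gives
\begin{align*}
\|G(\bh)-G(\bh')\|_1&\le\bone^\top\big(G(\bh^+)-G(\bh^-)\big)\\
&\le(1-\tau\eta)\|\bh-\bh'\|_1 .
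\end{align*}

Either way, $G$ is a contraction with factor at most $1-\tau\eta/2$. Its fixed point $\bh^\eta$ solves $\Psi(\bh)+\eta\bh=\bzero$ for injections perturbed by at most $U\eta$, so it lies in the cube. Consequently $\|\Psi(\bh^\eta)\|_1\le\eta U^{O(1)}$. By Lemma~\ref{le:bounds}, a choice $\eta=\epsilon U^{-O(N)}$ gives $\|\bh^\eta-\bh^\star\|_\infty\le\epsilon/2$.

Clipping $G$ to the cube preserves both the contraction and its fixed point. After rescaling, the algorithm of~\cite{Lp} finds a point that the clipped map moves by at most $\epsilon\tau\eta/4$. This point is within $\epsilon/2$ of $\bh^\eta$.
\end{IEEEproof}

The solver needs no initial guess and no enumeration of valve statuses. Valve gains enter its running time only through their logarithm.

\subsection{Handling Ideal Valves}\label{subsec:ideal}
An \emph{ideal} PRV carries $\lambda\varphi(h_m-h_n)$, where $\lambda=1$ if $h_n<H$, $\lambda=0$ if $h_n>H$, and $\lambda\in[0,1]$ is free if $h_n=H$. It \emph{regulates} node $n$. An ideal PSV regulates node $m$, with $\lambda=1$ if $h_m>H$, $\lambda=0$ if $h_m<H$, and $\lambda\in[0,1]$ otherwise. These laws are set-valued, so Theorem~\ref{th:main} does not cover them. A weaker claim holds, and its uniqueness part needs no anchoring.

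\begin{proposition}
Consider a network of links, conservative cooperative devices, and ideal PRVs and PSVs. Suppose each ideal valve regulates a junction, and valves regulating the same junction have different set points. Then, for almost every $\bd$, at most one pressure vector solves the WF problem. If the network is anchored, a solution exists for every $\bd$.
\end{proposition}

\begin{IEEEproof}
Take solutions $\bh$ and $\bh'$ for injections $\bd$ and $\bd'$. Call an ideal valve \emph{tied} if its regulated junction is at the set point in both. A junction is regulated by at most one tied valve. Let $\mcS$ consist of the junctions with $h_n>h'_n$, together with those whose tied valve draws more from them in the first solution than in the second.

We claim that every element draws at least as much from $\mcS$ in the first solution as in the second. For continuous elements this is Lemma~\ref{le:cut}. For an ideal valve, only the case of exactly one end in $\mcS$ matters. If the valve is tied, the claim follows from the definition of $\mcS$ and conservation. For an untied PRV with $m\in\mcS$ and $n\notin\mcS$, we have $h_m\ge h_m'$ and $h_n\le h_n'$. Then $h_n<H$ or $h_n'>H$, so $\lambda\ge\lambda'$ and $f\ge f'$. The other untied cases are symmetric. Summing gives $\sum_{n\in\mcS}(d_n-d_n')\ge0$.

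Hence $\bd'=\bd+t\be_n$ with $t>0$ implies $h_n\le h_n'$. Along a line parallel to $\be_n$, the sets of possible values of $h_n$ are therefore ordered, and only countably many of them have two elements. The set of $\bd$ for which $h_n$ is not unique is $\sigma$-compact, since all the laws have closed graphs. By Fubini's theorem it is null.

For existence, let $K\to\infty$ in \eqref{eq:prv}--\eqref{eq:psv}. These valves have $F(t\bone)=\bzero$, so the bound in the proof of Lemma~\ref{le:bounds}\,\emph{i)} does not depend on $K$. Any limit point of the pressures and flows satisfies the ideal laws.
\end{IEEEproof}

\section{Hardness for Ill-Posed Catalogs}\label{sec:hard}
\subsection{Checking Pressure Limits}
An instance of the \emph{limit check} consists of an anchored network with rational data, pressure limits at some junctions, and a rational $\epsilon>0$. The task is to distinguish between two cases: some WF solution meets all limits, or every WF solution violates some limit by more than $\epsilon$.

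\begin{theorem}\label{th:hard}
For every ill-posed catalog, the limit check is NP-hard. This holds for networks made of pipes, pipes with check valves, and copies of a fixed finite set of devices from the catalog.
\end{theorem}

The proof uses the Poincar\'e--Miranda theorem~\cite{Kulpa}. A continuous map on a box has a zero if, for each $n$, its $n$-th component is nonpositive on the lower $n$-th face and nonnegative on the upper one.

\begin{IEEEproof}
\emph{A memory cell.} Start from the network of Lemma~\ref{le:reverse}. Since \eqref{eq:reverse} is strict, we may take $\bh^0$, $\bh^1$, and the pipe coefficients to be rational. We may also anchor all junctions by pipes with a large $c$. Choose a rational $d_n$ strictly between $\Phi_n(\bh^0)$ and $\Phi_n(\bh^1)$.

Let $\underline h_n<\bar h_n$ be the two pressures of junction $n$. By \eqref{eq:reverse}, $\Psi_n(\bh^b)<0$ when $h_n^b=\bar h_n$, and $\Psi_n(\bh^b)>0$ when $h_n^b=\underline h_n$. For $b\in\{0,1\}$, let $\mcB^b$ be the box whose $n$-th side is $[\bar h_n,\bar h_n+r]$ in the first case and $[\underline h_n-r,\underline h_n]$ in the second. For small rational $r,\xi>0$, each $\Psi_n$ keeps its sign on $\mcB^b$ and has magnitude at least $\xi$.

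Now add two pipes with check valves at each junction $n$. One leads from $n$ to a reservoir at pressure $\bar h_n$. The other leads to $n$ from a reservoir at pressure $\underline h_n$. Both are closed for $h_n\in[\underline h_n,\bar h_n]$. If their coefficients are small enough, then $\Psi_n\le-\xi$ on the lower $n$-th face of each box and $\Psi_n\ge\xi$ on the upper one.

This cell is fixed once and for all. Designate one junction as its output, with pressures $\underline h<\bar h$, and put $\mu:=(\underline h+\bar h)/2$.

\emph{The reduction.} Satisfiability remains NP-complete when each clause has only positive or only negative literals~\cite[Problem LO2]{GJ}. Given such a formula with $C$ clauses, use one cell per variable. For each clause, create a junction $z$ with $d_z=0$, joined to a reservoir at pressure $\mu$ by a pipe of coefficient $1$. Connect $z$ to the outputs of its variables by pipes with check valves and coefficient
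\[
c:=C^2(\bar h-\underline h+2r)/\xi^2 .
\]
These point toward $z$ for a positive clause and away from $z$ for a negative one. Set $2\epsilon:=(\bar h-\mu)/(1+c)$. The limits are $h_z\ge\mu+2\epsilon$ for positive clauses and $h_z\le\mu-2\epsilon$ for negative ones.

Suppose the formula is satisfiable. For each cell, pick the box with output at least $\bar h$ if its variable is true, and the other box otherwise. Let each $h_z$ range over $[\underline h-r,\bar h+r]$. The clause pipes change the balance of any output by at most $\xi$. The Poincar\'e--Miranda conditions thus hold for the cells, and they plainly hold for the clause junctions. Hence a solution exists in the product box.

A positive clause contains a true variable, so its balance gives $h_z-\mu\ge[\bar h-h_z]_+/c$. This implies $h_z\ge\mu+2\epsilon$. Negative clauses are symmetric.

Conversely, suppose a solution violates no limit by more than $\epsilon$. Declare a variable true if its output exceeds $\mu$. A positive clause has $h_z>\mu$, so it receives water from an output above $\mu$. A negative clause has $h_z<\mu$, so it sends water to an output below $\mu$. Every clause is satisfied.
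\end{IEEEproof}

Theorems~\ref{th:two}--\ref{th:hard} combine into one statement.

\begin{corollary}
Assume $\mathrm{P}\ne\mathrm{NP}$. For a finite catalog of regular conservative devices, the following are equivalent: the catalog is well-posed; its devices are all passive or all cooperative; its limit check is solvable in polynomial time.
\end{corollary}

Theorem~\ref{th:hard} concerns solutions within limits. It does not claim that finding an arbitrary solution is hard.

\subsection{Comparison to Prior Work}\label{subsec:prior}
The uniqueness proof of \cite[Th.~1]{SK} uses \eqref{eq:tellegen} with $p=2$, as does classical monotone network theory~\cite{Duffin}, \cite{Minty}. For two-terminal cooperative elements, uniqueness belongs to the theory of network flows and M-functions in~\cite{BK}, \cite{Rheinboldt}. Corollary~\ref{co:valves}\,\emph{i)} is essentially an application of that theory.

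The converse results known to us quantify differently. Sandberg and Willson~\cite{SW} fix a linear network and characterize uniqueness under all increasing terminations by the $P_0$-matrix property. Condition \eqref{eq:reverse} is a nonlinear failure of that property, and the step from it to two solutions follows their idea. References~\cite{NW} and \cite{NC} fix a device type, transistors or controlled sources, and classify the circuit topologies. Converse passivity theorems such as~\cite{KS} test a system against all passive environments. Those include transformers, which forces $p=2$. Here the environment consists only of pipes and copies of the given devices, and the exponent emerges from the proof.

The appendix converts inequalities between power sums into a finite construction through P\'olya's theorem. A similar use of that theorem appears in catalytic majorization~\cite{Turgut}.

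\section{Conclusions}
For continuous devices, uniqueness in all anchored networks has been shown to be equivalent to monotonicity in a common $\ell_p$ norm. Conservation of water leaves only the passive and the cooperative classes, and standard pressure regulators of finite gain belong to the latter. For finite catalogs of regular conservative devices, the same condition separates polynomial-time from NP-hard checking of pressure limits. These guarantees concern all networks at once, and the counterexamples behind them can be large. A particular network with remote control may still have a unique solution. Extending the classification to set-valued devices, and making the solver competitive in practice, remain open.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{le:reverse}]
Each device may violate monotonicity for some exponents only. We operate many copies at geometrically spaced amplitudes, in proportions that make the violations add up at every amplitude.

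\emph{Step 1: Finitely many witnesses.} A \emph{witness} is a pair $(\bJ,\bv)$, where $\bJ$ is an averaged Jacobian of a device in the catalog, $\|\bv\|_\infty=1$, and $\bv$ has no zero entry. For $s\ge0$, define
\[
W(s):=\sum_i\sign(v_i)\,(\bJ\bv)_i\,|v_i|^s .
\]

For each $s\ge0$, some witness has $W(s)<0$. Indeed, Lemma~\ref{le:avg} gives $\bJ$ and $\bv$ with $\theta_{s+1}(\bv)^\top\bJ\bv<0$. Replace each zero entry $v_i$ by a small number whose sign is opposite to that of $(\bJ\bv)_i$, or of either sign if $(\bJ\bv)_i=0$. This keeps the sum negative, also for $s=0$. Then normalize $\bv$.

The failure of $p=\infty$ gives, after a small perturbation, a witness in which exactly one entry has $|v_i|=1$, and $v_i(\bJ\bv)_i<0$ for that entry. Its other terms decay exponentially in $s$. Hence there is an $s_0$ such that $W<0$ on $[s_0,\infty]$, and this persists under small changes of the other entries.

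By compactness of $[0,s_0]$, finitely many witnesses $(\bJ_j,\bv^j)$, $j=1,\dots,I$, satisfy $\min_jW_j(s)<0$ on all of $[0,\infty]$. This property survives small changes of the entries of modulus below one. Taking $\gamma\in(0,1)$ close to $1$, we may thus assume that $|v_i^j|=\gamma^{k_{ji}}$ with integers $k_{ji}\ge0$. With $u=\gamma^s$, the polynomials
\[
Q_j(u):=\sum_i\sign(v^j_i)\,(\bJ_j\bv^j)_i\,u^{k_{ji}}
\]
satisfy $\min_{1\le j\le I}Q_j(u)<0$ for all $u\in[0,1]$.

\emph{Step 2: Choosing the proportions.} Let $D\ge1$ bound the degrees of the $Q_j$. Put $Q_0(u):=u^{D-1}-u^D$, which will represent a pipe. We claim that there are $A_{jk}\ge0$ and $b_l>0$ with
\begin{equation}\label{eq:polya}
\sum_{j=0}^I\sum_{k=0}^{E-D}A_{jk}\,u^kQ_j(u)=-\sum_{l=0}^Eb_lu^l
\end{equation}
for some $E\ge D$.

Consider the polynomials $q_j(t):=(1-t)^DQ_j\big(t/(1-t)\big)$. For $t\in[0,1/2]$, some $q_j$ with $j\ge1$ is negative. For $t\in(1/2,1]$, so is $q_0(t)=t^{D-1}(1-2t)$. Therefore
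\[
\sum_j[-q_j(t)]_+\,q_j(t)<0\quad\text{on }[0,1].
\]
Replace each continuous function $[-q_j]_+$ by its Bernstein polynomial of a common, sufficiently high degree. The sum stays negative, and each multiplier becomes a form in $(t,1-t)$ with nonnegative coefficients.

P\'olya's theorem~\cite[Th.~56]{HLP} states that a form in $(x,y)$ that is positive for $x,y\ge0$ with $x+y=1$ has all coefficients positive after multiplication by a high power of $x+y$. Apply it to the negative of our sum, absorb that power into the multipliers, and set $(x,y)=(u,1)$. This gives \eqref{eq:polya}.

\emph{Step 3: Hubs and device copies.} For $l=0,\dots,E$ and $\sigma=\pm1$, create a junction $(l,\sigma)$, called a hub. Its pressure is $0$ in state $0$ and $\sigma\epsilon\gamma^l$ in state $1$, where $\epsilon>0$ is chosen next.

Fix $j\ge1$, $k$, and $\sigma$. Let $F$ be the device behind $\bJ_j$, and put $\bw:=\sigma\epsilon\gamma^k\bv^j$. At the point $\bx_j$ defining $\bJ_j$,
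\[
F_\phi(\bx_j+\bw)-F_\phi(\bx_j)=\sigma\epsilon\gamma^k\bJ_j\bv^j+o(\epsilon).
\]
The left side is an average of increments $F(\bx+\bw)-F(\bx)$ over base points $\bx$. Choose one small $\epsilon$ for all triples $(j,k,\sigma)$, and pass to Riemann sums. Then $\sigma A_{jk}\bJ_j\bv^j$ is approximated, as closely as desired, by a finite combination of such increments with nonnegative rational weights.

Multiply all weights by a common denominator $M$, and read them as numbers of copies of $F$. Each copy has its own base point $\bx$. The increments of the copies belonging to $(j,k,\sigma)$ add up to $M(\sigma A_{jk}\bJ_j\bv^j+\text{error})$, with an arbitrarily small error.

Assign terminal $i$ of these copies to the hub $(k+k_{ji},\,\sigma\sign(v_i^j))$, whose pressure change is exactly $w_i$. Moreover, whenever $A_{0k}>0$, join hub $(k+D-1,\sigma)$ to hub $(k+D,\sigma)$ by a pipe sized for $\sigma MA_{0k}$. This is possible because the pressure difference between them changes with sign $\sigma$.

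At a hub $(l,\sigma)$, add the increments of its assigned terminals to the changes in outflow along these pipes. Comparing with the coefficient of $u^l$ in \eqref{eq:polya}, the total is
\begin{equation}\label{eq:hub}
M(-\sigma b_l+\text{error}).
\end{equation}
We fix the approximations so that this has sign $-\sigma$ at every hub.

\emph{Step 4: Connecting the copies.} Terminals cannot be attached to their hubs directly, because their base pressures differ. Give each terminal of each copy its own junction instead. Consider a copy with data $F$, $\bx$, and $\bw$. For small $\eta>0$, Brouwer's theorem on the unit ball around $\bw$ provides $\bw'$ with
\[
\bw'=\bw-\eta\bz,\quad \bz:=F(\bx+\bw')-F(\bx)+\eta\sign(\bw).
\]
As $\eta\to0$, we have $\bw'\to\bw$ and $\bz\to F(\bx+\bw)-F(\bx)$.

Let the new junctions have pressures $\bx$ in state $0$ and $\bx+\bw'$ in state $1$. The pressure difference from the assigned hub to terminal $i$ changes by $\eta z_i$. We can therefore join them by a pipe sized for $z_i$.

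The total rate drawn from the junction of terminal $i$ now changes by $-\eta\sign(w_i)$. Its pressure changes by $w_i'$, which has the sign of $w_i\ne0$ for small $\eta$. At each hub, the change in the total rate drawn tends to \eqref{eq:hub} as $\eta\to0$. Hence \eqref{eq:reverse} holds at all junctions once $\eta$ is small enough.
\end{IEEEproof}

\end{document}
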